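\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Forward--Backward Construction of Lyapunov Functions\\ with Optimal Gradient Bounds on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a time-varying $\mathcal C^1$ system on a complete Riemannian manifold whose equilibrium is uniformly globally exponentially stable, with overshoot $K$ and rate $\lambda$. We assume only that the symmetric part of the covariant derivative of the vector field is bounded from above \emph{or} from below. For every rate below $\lambda$ we construct a Lyapunov function which is comparable to the distance, smooth off the equilibrium, and has bounded gradient. The construction uses both the past and the future of each trajectory. For a prescribed dissipation inequality it gives the exact worst-case gradient bound over this class of systems. For $L$-Lipschitz systems that bound has order $K^{L/(2\lambda)}$, whereas the classical construction gives $K^{L/\lambda}$. The exact worst-case robustness margin and asymptotic gain follow.
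\end{abstract}

\section{Introduction}

A converse Lyapunov theorem converts an estimate on trajectories into a function that can be differentiated along perturbed motions. What it says about robustness depends on three things: how closely the function follows the distance to the equilibrium, how fast it decays, and how large its gradient is. In Euclidean space the classical constructions take an integral or a supremum along the forward trajectory, and control the gradient through a global Lipschitz condition; see \cite{yoshizawa,khalil} and the survey \cite{kellett}.

On Riemannian manifolds, local converse theorems were obtained in \cite{taringoo} by working in charts. The global, coordinate-free theorem that we improve is \cite[Theorem 4]{wu}. It assumes that $f$ is globally $L$-Lipschitz with respect to parallel transport, and that the distance $\rho$ to the equilibrium decays with overshoot $K$ and rate $\lambda$. It produces a function with
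\[
c_1\rho\le V\le c_2\rho,\qquad \Lf V\le -c_3V,\qquad |\dd V|\le c_4,
\]
the last property being conditional on $\rho$ being of class $\mathcal C^1$. Three issues remain. First, $\rho$ is never differentiable at the equilibrium, and taking powers of $\rho$ does not remove its singularities on the cut locus. Second, we shall see that the hypotheses force polynomial volume growth, so that no system on hyperbolic space satisfies them. Third, the proof gives a gradient bound of order $K^{L/\lambda}$, and leaves open whether this is necessary.

Several other works are related. Lyapunov functions that recover the decay rate are studied in \cite{corless,grune,jagt}. In particular, Jagt and Peet \cite{jagt} characterize rate and overshoot exactly in Euclidean space; their concern is not a uniform gradient bound. The link between globally Lipschitz Lyapunov functions and integrable perturbations is classical \cite{chow}. So is the use of one-sided Lipschitz bounds in Gronwall estimates \cite{soderlind}, and a Euclidean converse theorem for exponential dissipativity without a global Lipschitz condition is given in \cite{liguo}. On manifolds, the recent paper \cite{deng} proves direct theorems for regional input-to-state stability (ISS). We have not found the optimal gradient bound in the literature, even for $\R^n$.

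This paper settles the three issues. We assume $-M|v|^2\le\langle\nabla_vf,v\rangle\le L|v|^2$, where \emph{either one} of $L$ and $M$ may be infinite. For every $\mu\in[0,\lambda)$ we obtain a function, smooth off the equilibrium, with $c_1=1$, $c_3=\mu$ and, up to a factor arbitrarily close to one,
\[
c_2=K^{\frac{L+\mu}{L+\lambda}},\qquad c_4=K^{\theta},\qquad
\frac1\theta=\frac{\lambda-\mu}{L+\mu}+\frac{\lambda-\mu}{M-\mu}.
\]
Over this class of systems, $c_2$ is optimal, and $c_4$ is optimal up to a factor logarithmic in $K$. For the dissipation inequality $\Lf U\le-\mu U-\rho$ we find the optimal gradient bound exactly. When $M=L$ and $\mu=0$ we have $\theta=L/(2\lambda)$, half of the classical exponent.

The main idea is to divide the time needed to absorb the overshoot between the future, where the flow expands at rate at most $L$, and the past, where the reversed flow expands at rate at most $M$. Functions built from the past alone are familiar from the required supply of Willems \cite{willems}. The improvement here comes from balancing the two directions.

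Section \ref{sec:pre} fixes the setting and contains a smoothing lemma. Section \ref{sec:main} proves the converse theorems and their optimality. Section \ref{sec:app} treats smoothness at the equilibrium, discusses the hypotheses, and gives the application to ISS.

\begin{notation}
$\X$: the manifold; $\nabla$: its Levi-Civita connection; $d$: the Riemannian distance; $x_*$: the equilibrium; $\rho(x)=d(x,x_*)$; $B^R$: the open ball of radius $R$ about $x_*$; $\R_+=[0,\infty)$; $\Omega=\R_+\times(\X\setminus\{x_*\})$; $\dd V$: the differential of $V(t,\cdot)$; $\phi(t;t_0,x)$: the flow; $s_+=\max\{s,0\}$; $E_c(T)=\int_0^Te^{c\tau}\dd\tau$. We put $1/\infty=0$ and $E_\infty(0)=0$. Smooth means $\mathcal C^\infty$.
\end{notation}

\section{Preliminaries}\label{sec:pre}

\subsection{Riemannian manifolds}

Throughout, $\X$ is a connected complete Riemannian manifold without boundary, of dimension $n\ge1$. By the Hopf--Rinow theorem, closed balls are compact and any two points are joined by a minimizing geodesic \cite{docarmo}. No assumption is made on the curvature or the injectivity radius. Consider
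\begin{equation}\label{sys}
\dot x=f(t,x),\qquad t\ge0,
\end{equation}
where $f$ is a $\mathcal C^1$ time-varying vector field. For $v\in T_x\X$, the field $J(t)=\phi(t;t_0,\cdot)_*v$ satisfies $\mathrm DJ/\dd t=\nabla_Jf$, since $\nabla$ is symmetric. Hence
\begin{equation}\label{var}
\frac12\frac{\dd}{\dd t}|J|^2=\langle\nabla_Jf,J\rangle .
\end{equation}
We call the quadratic form $v\mapsto\langle\nabla_vf,v\rangle$ the \emph{strain} of $f$.

\subsection{Stability notions on Riemannian manifolds}

\begin{definition}
Let $K>1$, $\lambda>0$, $L\in(0,\infty]$ and $M\in(\lambda,\infty]$, with $\min\{L,M\}<\infty$. The system (\ref{sys}) belongs to the class $\Sigma=\Sigma(K,\lambda,L,M)$ if its solutions exist for all forward times and
\begin{align}
\rho(\phi(t;t_0,x))&\le Ke^{-\lambda(t-t_0)}\rho(x),&& t\ge t_0\ge0,\ x\in\X,\label{uges}\\
-M|v|^2\le\langle\nabla_vf,v\rangle&\le L|v|^2,&& t\ge0,\ v\in T\X.\label{strain}
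\end{align}
An infinite value of $L$ or $M$ means that the corresponding inequality is not imposed.
\end{definition}

Property (\ref{uges}) is uniform global exponential stability (UGES). Enlarging $K$, $L$ or $M$ weakens the conditions, so the normalizations $K>1$, $L>0$, $M>\lambda$ exclude no system. The Lipschitz condition of \cite{wu} implies $|\nabla_vf|\le L|v|$, and hence (\ref{strain}) with $M=L$.

For a $\mathcal C^1$ function, the timed Lie derivative is $\Lf V=\partial_tV+\dd V(f)$. For a locally Lipschitz function we use
\[
D^+V(t,x)=\limsup_{h\downarrow0}\frac{V(t+h,\phi(t+h;t,x))-V(t,x)}{h},
\]
which equals $\Lf V$ wherever $V$ is differentiable. The next lemma combines the standard smoothing arguments of \cite{wilson,lsw} and \cite{greene}.

\begin{lemma}\label{lem:smooth}
Let $V_0:\R_+\times\X\to\R$ be locally Lipschitz, with $V_0(t,\cdot)$ $C$-Lipschitz for each $t$. Suppose that $D^+V_0\le w$ on $\Omega$, where $w$ is continuous. For each $\delta>0$ there is a continuous $V:\R_+\times\X\to\R$, smooth on $\Omega$, such that on $\Omega$
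\[
|V-V_0|\le\delta\rho,\qquad|\dd V|\le C+\delta,\qquad\Lf V\le w+\delta\rho .
\]
If $f$, $V_0$ and $w$ do not depend on $t$, neither does $V$.
\end{lemma}

\begin{proof}
By Rademacher's theorem, $|\dd V_0|\le C$ and $\Lf V_0\le w$ almost everywhere. Take a locally finite smooth partition of unity $(\psi_i)_{i\ge1}$ on $\Omega$, each $\psi_i$ having compact support in a product chart. In the $i$th chart let $V_i$ be a mollification of $V_0$, with a kernel that uses only later times, so that $V_i$ is smooth up to $t=0$.

The derivatives of $V_i$ are averages of those of $V_0$. Near $\operatorname{supp}\psi_i$ the latter are bounded, the metric, $f$ and $w$ are uniformly continuous, and $\rho$ is bounded away from zero. For a small enough mollification radius we therefore have, on $\operatorname{supp}\psi_i$,
\begin{gather*}
|\dd V_i|\le C+\delta/2,\qquad \Lf V_i\le w+\delta\rho/2,\\
|V_i-V_0|\,(1+|\dd\psi_i|+|\Lf\psi_i|)\le2^{-i-1}\delta\min\{1,\rho\}.
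\end{gather*}
Put $V=\sum_i\psi_iV_i$ on $\Omega$ and $V(t,x_*)=V_0(t,x_*)$. Since $\sum_i\psi_i=1$,
\[
\dd V=\sum_i\psi_i\,\dd V_i+\sum_i(V_i-V_0)\,\dd\psi_i ,
\]
and the same identity holds for $\Lf$. The three estimates follow, and the first one gives continuity at $x_*$. In the time-invariant case, carry out the construction on $\X\setminus\{x_*\}$.
\end{proof}

\section{Converse theorems on Riemannian manifolds}\label{sec:main}

We fix a system in $\Sigma$. For $\mu\in(-L,\lambda)$ put
\begin{equation}\label{const}
a=\lambda-\mu,\quad b=L+\mu,\quad m=M-\mu,\qquad
\alpha=\Big(1+\frac ab\Big)^{-1},\quad\theta=\Big(\frac ab+\frac am\Big)^{-1}.
\end{equation}
Thus $a,b>0$ and $m>a$. Negative values of $\mu$ are needed only in the proof of optimality. We first show that each inequality in (\ref{strain}) controls the flow in one direction of time.

\begin{lemma}\label{lem:flow}
Let $t\ge s\ge0$. If $L<\infty$, then $\phi(t;s,\cdot)$ is $e^{L(t-s)}$-Lipschitz. If $M<\infty$, then $\phi(s;t,\cdot)$ is defined on all of $\X$ and is $e^{M(t-s)}$-Lipschitz.
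\end{lemma}

\begin{proof}
By (\ref{var}) and (\ref{strain}), the differentials of these maps have norms at most $e^{L(t-s)}$ and $e^{M(t-s)}$ wherever they are defined. If a map is defined everywhere, applying it to a minimizing geodesic gives the Lipschitz bound.

It remains to prove backward existence. Let $c:[0,1]\to\X$ be a minimizing geodesic from $x_*$ to $x$. The set of $\sigma$ for which the solution through $(t,c(\sigma))$ exists on $[0,t]$ is open and contains $0$. Suppose that it contains $[0,\sigma_0)$. By the bound on the differential, the corresponding solutions stay in the compact ball $\{\rho\le e^{Mt}\rho(x)\}$ during $[0,t]$. By continuous dependence, the solution through $(t,c(\sigma_0))$ stays in that ball as long as it exists in $[0,t]$. It therefore exists on all of $[0,t]$, and the set is $[0,1]$.
\end{proof}

Both constructions use the weighted distance along the trajectory through $(t,x)$:
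\begin{equation}\label{profile}
g_\tau(t,x)=e^{\mu\tau}
\begin{cases}
\rho(\phi(t+\tau;t,x)),&t+\tau\ge0,\\
e^{-\lambda(t+\tau)}\rho(\phi(0;t,x)),&t+\tau<0.
\end{cases}
\end{equation}
Negative $\tau$ are used only when $M<\infty$. The second line supplies a fictitious past before time zero. If $f$ is time-invariant we use the first line for all $\tau$, so that $g_\tau$ does not depend on $t$.

\begin{lemma}\label{lem:g}
The function $g$ is locally Lipschitz in $(\tau,t,x)$, vanishes at $x_*$, and satisfies $g_0=\rho$. Moreover:
\begin{enumerate}
\item[a.] $e^{\mu h}g_\tau(t+h,\phi(t+h;t,x))=g_{\tau+h}(t,x)$ for $h\ge0$;
\item[b.] $g_{\tau'}\le Ke^{-a(\tau'-\tau)}g_\tau$ for $\tau\le\tau'$;
\item[c.] for $\tau\ge0$, $g_\tau(t,\cdot)$ is $e^{b\tau}$-Lipschitz if $L<\infty$, and $g_{-\tau}(t,\cdot)$ is $e^{m\tau}$-Lipschitz if $M<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The flow is $\mathcal C^1$ and $\rho$ is $1$-Lipschitz, which gives the regularity. Item a is the semigroup property. Item b is (\ref{uges}) when $t+\tau\ge0$. It follows from (\ref{uges}) with initial time $0$ when $t+\tau<0\le t+\tau'$, and it holds even without the factor $K$ when $t+\tau'<0$. Item c follows from Lemma \ref{lem:flow}. In the fictitious past, where $\tau>t$, the Lipschitz constant of $g_{-\tau}$ is at most $e^{-\mu\tau}e^{\lambda(\tau-t)}e^{Mt}\le e^{m\tau}$, because $\lambda<M$.
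\end{proof}

\begin{theorem}\label{thm:V}
Let (\ref{sys}) belong to $\Sigma$, and let $0\le\mu<\lambda$ and $\eta>0$. There is a continuous function $V:\R_+\times\X\to\R_+$, smooth on $\Omega$, with the following properties:
\begin{enumerate}
\item $\rho\le V\le(1+\eta)K^\alpha\rho$;
\item $\Lf V\le-\mu V$ on $\Omega$;
\item $|\dd V|\le(1+\eta)K^\theta$ on $\Omega$.
\end{enumerate}
If $f$ is time-invariant, so is $V$.
\end{theorem}

\begin{proof}
Let $T=\theta\ln K/b$ and $S=\theta\ln K/m$. Thus $T=0$ if $L=\infty$, $S=0$ if $M=\infty$, and in all cases
\begin{equation}\label{split}
e^{a(S+T)}=K.
\end{equation}
Define
\begin{equation}\label{V0}
V_0=\max\Big\{\max_{0\le\tau\le T}g_\tau,\ \ \max_{0\le s\le S}\ \min_{0\le r\le s}e^{a(s-r)}g_{-r}\Big\}.
\end{equation}
Maxima and minima preserve a common Lipschitz constant, so $V_0$ is locally Lipschitz in $(t,x)$. We prove the three items for $V_0$ with $\eta=0$, and then smooth it.

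\textbf{Item 1:} Clearly $V_0\ge g_0=\rho$. If $L<\infty$, Lemma \ref{lem:g} gives, for $\tau\ge0$,
\[
g_\tau\le\min\{e^{b\tau},Ke^{-a\tau}\}\rho\le(e^{b\tau})^{1-\alpha}(Ke^{-a\tau})^{\alpha}\rho=K^\alpha\rho .
\]
If $L=\infty$, the first entry of (\ref{V0}) is just $\rho$. Taking $r=0$ shows that the second entry is at most $e^{aS}\rho$. Since $m>a$, we have $aS=(1+m/b)^{-1}\ln K\le\alpha\ln K$ when $m<\infty$, and $S=0$ otherwise. Hence $V_0\le K^\alpha\rho$.

\textbf{Item 2:} Fix $(t,x)$, and write $G(\tau)=g_\tau(t,x)$ and $v=V_0(t,x)$. We claim that
\begin{equation}\label{future}
G(\tau)\le v\qquad\text{for all }\tau\ge0.
\end{equation}
For $\tau\le T$ this is part of the definition. For $\tau\ge S+T$, Lemma \ref{lem:g}b and (\ref{split}) give $G(\tau)\le G(0)$. For $T\le\tau\le S+T$, put $s=S+T-\tau\in[0,S]$. For every $r\in[0,s]$,
\[
G(\tau)\le Ke^{-a(\tau+r)}G(-r)=e^{a(s-r)}G(-r).
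\]
Minimizing over $r$ proves (\ref{future}).

Now let $h\ge0$. By Lemma \ref{lem:g}a,
\[
e^{\mu h}V_0(t+h,\phi(t+h;t,x))=\max\Big\{\max_{0\le\tau\le T}G(h+\tau),\ \max_{0\le s\le S}\min_{0\le r\le s}e^{a(s-r)}G(h-r)\Big\}.
\]
The first entry is at most $v$ by (\ref{future}). In the second, if $s\le h$, the choice $r=s$ bounds the minimum by $G(h-s)\le v$. If $s>h$, restrict $r$ to $[h,s]$ and write $r=h+r'$, $s=h+s'$. The minimum is then at most $\min_{0\le r'\le s'}e^{a(s'-r')}G(-r')\le v$. Thus the whole expression is at most $v$, and $D^+V_0\le-\mu V_0$.

\textbf{Item 3:} We use Lemma \ref{lem:g}c. If $T>0$, each $g_\tau$ in (\ref{V0}) has Lipschitz constant at most $e^{bT}=K^\theta$. If $S>0$, each $e^{a(s-r)}g_{-r}$ has Lipschitz constant at most $e^{a(s-r)+mr}\le e^{mS}=K^\theta$. If $T=0$ or $S=0$, the corresponding entry is the $1$-Lipschitz function $\rho$. Hence $V_0(t,\cdot)$ is $K^\theta$-Lipschitz.

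\textbf{Smoothing:} Construct $V_0$ for a rate $\mu'\in(\mu,\lambda)$ and apply Lemma \ref{lem:smooth} with $w=-\mu'V_0$. The resulting function $V_1$ satisfies $V_1\ge(1-\delta)\rho$ and
\[
\Lf V_1\le-\mu'V_0+\delta\rho\le-\mu V_1-\big(\mu'-\mu-(1+\mu)\delta\big)\rho .
\]
The exponents $\alpha$ and $\theta$ are continuous in the rate. Choosing first $\mu'$ close to $\mu$ and then $\delta$ small, we see that $V=V_1/(1-\delta)$ has the required properties.
\end{proof}

\begin{remark}
A function satisfying Item 1 cannot be differentiable at $x_*$, so $\Omega$ is the largest possible domain of smoothness. Theorem \ref{thm:W} below gives a quadratic function which is smooth everywhere.
\end{remark}

In perturbation arguments one compares the gradient with the dissipation. For this ratio we can find the best constant exactly. Define $\eps=\eps(\mu)\in(0,a)$ by
\begin{equation}\label{eps}
\int_{\eps}^{a}\frac{a-s}{s}\Big(\frac1{b+s}+\frac1{m-s}\Big)\dd s=\ln K .
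\end{equation}
The integrand is positive and its integral diverges at $0$. So $\eps$ exists, is unique, and depends continuously on $1/b$ and $1/m$. Put
\begin{equation}\label{y}
y_-=1-\frac{a-\eps}{a+b},\quad y_+=1+\frac{a-\eps}{m-a},\quad
T_1=\frac1b\ln\frac{ay_-}{\eps},\quad S_1=\frac1m\ln\frac{ay_+}{\eps},\quad\kappa=\frac{y_-}{y_+}.
\end{equation}

\begin{lemma}\label{lem:eps}
We have $S_1,T_1\ge0$, $0<\kappa<1$, and
\begin{gather}
Ke^{-a(S_1+T_1)}=\kappa,\qquad E_b(T_1)+\kappa E_m(S_1)=\frac{1-\kappa}{\eps},\label{ident}\\
\frac{K^\theta}{a}\le\frac1\eps\le e\Big(\frac1a+\frac1b\Big)K^\theta .\label{size}
\end{gather}
\end{lemma}

\begin{proof}
We have $0<y_-\le1\le y_+$, and $y_-<y_+$ because $b$ or $m$ is finite. For finite $b$ and finite $m$, respectively,
\begin{equation}\label{ends}
ay_-=\eps+b(1-y_-),\qquad ay_+=\eps+m(y_+-1).
\end{equation}
Hence $S_1,T_1\ge0$, $E_b(T_1)=(1-y_-)/\eps$ and $E_m(S_1)=(y_+-1)/\eps$. These formulas also hold for infinite $b$ or $m$, and they give the second identity in (\ref{ident}).

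Now regard $\eps$ as a free variable in (\ref{y}), and set
\[
H(\eps)=\ln\kappa+a(S_1+T_1)=\frac1\theta\ln\frac a\eps-D,\qquad
D=-\Big(1+\frac ab\Big)\ln y_-+\Big(1-\frac am\Big)\ln y_+ .
\]
Then $H(a)=0$ and $H'(\eps)=-\frac{a-\eps}{\eps}\big(\frac1{b+\eps}+\frac1{m-\eps}\big)$. So (\ref{eps}) says that $H(\eps)=\ln K$, which is the first identity.

Finally, let $p=a/b$ and $q=a/m$. Since $y_-\ge1/(1+p)$ and $y_+\le1/(1-q)$,
\[
0\le D\le(1+p)\ln(1+p)+(1-q)\ln\frac1{1-q}\le p+p\ln(1+p)+q\le\frac{1+\ln(1+p)}{\theta}.
\]
Together with $\ln(a/\eps)=\theta\ln K+\theta D$, this proves (\ref{size}).
\end{proof}

\begin{theorem}\label{thm:U}
Let (\ref{sys}) belong to $\Sigma$, and let $0\le\mu<\lambda$ and $\eta>0$. There is a continuous function $U:\R_+\times\X\to\R_+$, smooth on $\Omega$, with the following properties:
\begin{enumerate}
\item $c_1\rho\le U\le c_2\rho$ for some constants $c_1,c_2>0$;
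\item $\Lf U\le-\mu U-\rho$ on $\Omega$;
\item $|\dd U|\le(1+\eta)/\eps(\mu)$ on $\Omega$.
\end{enumerate}
If $f$ is time-invariant, so is $U$.
\end{theorem}

\begin{proof}
Consider the locally Lipschitz function
\begin{equation}\label{U0}
U_0=\frac1{1-\kappa}\Big(\int_0^{T_1}g_\tau\,\dd\tau+\kappa\int_{-S_1}^0g_\tau\,\dd\tau\Big)\ge0.
\end{equation}
By Lemma \ref{lem:g}c and (\ref{ident}), $U_0(t,\cdot)$ is $1/\eps$-Lipschitz. By Lemma \ref{lem:g}a, the quantity $e^{\mu h}U_0(t+h,\phi(t+h;t,x))$ is given by (\ref{U0}) with both intervals of integration shifted by $h$. Differentiating at $h=0$ yields
\[
D^+U_0+\mu U_0=\frac{g_{T_1}-g_0+\kappa g_0-\kappa g_{-S_1}}{1-\kappa}
=-\rho+\frac{g_{T_1}-\kappa g_{-S_1}}{1-\kappa}\le-\rho,
\]
where the last step uses Lemma \ref{lem:g}b and (\ref{ident}).

To secure the lower bound, let $U_1=U_0+\sigma V_0$, with $V_0$ from (\ref{V0}) and $\sigma>0$. Then $U_1\ge\sigma\rho$, $D^+U_1\le-\mu U_1-\rho$, and $U_1(t,\cdot)$ has Lipschitz constant at most $1/\eps+\sigma K^\theta$. Lemma \ref{lem:smooth} with $\delta<\sigma$ gives a function $U_2\ge(\sigma-\delta)\rho$ with
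\[
\Lf U_2\le-\mu U_2-(1-(1+\mu)\delta)\rho .
\]
For small $\sigma$, the function $U=U_2/(1-(1+\mu)\delta)$ satisfies Items 2 and 3 and the lower bound in Item 1. The upper bound follows from Item 3 and $U(t,x_*)=0$.
\end{proof}

\begin{remark}\label{rem:compare}
Up to normalization, the function in \cite{wu} is the first integral in (\ref{U0}) with $\mu=0$, taken over a horizon $T>\ln K/\lambda$. Once its dissipation is normalized to $\rho$, the gradient bound proved there is
\[
\frac{e^{LT}-1}{L(1-Ke^{-\lambda T})}>\frac{K^{L/\lambda}-1}{L}.
\]
Under the same hypotheses, with $M=L>\lambda$, (\ref{size}) gives
\[
\frac1{\eps(0)}\le e\Big(\frac1\lambda+\frac1L\Big)K^{L/(2\lambda)} .
\]
For $K=L=10$ and $\lambda=1$, a bound of at least about $10^9$ is replaced by one below $3\cdot10^5$.
\end{remark}

We now show that the constants cannot be improved over the class $\Sigma$.

\begin{theorem}\label{thm:opt}
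Fix the parameters of $\Sigma$ and $0\le\mu<\lambda$. For each item below and each $c>0$ in the stated range, there is a smooth system on $\X=\R$, belonging to $\Sigma$, for which no $V\in\mathcal C^1(\Omega)$ satisfies the stated inequalities.
\begin{enumerate}
\item Range $c<K^\alpha$: \quad $\rho\le V\le c\rho$ and $\Lf V\le-\mu V$.
\item Range $c<1/\eps(\mu)$: \quad $V\ge0$, $\Lf V\le-\mu V-\rho$ and $|\dd V|\le c$.
\item Range $c<\dfrac{K^\theta}{e(2+a/b)(1+\theta\ln K)}$: \quad $V\ge\rho$, $\Lf V\le-\mu V$ and $|\dd V|\le c$.
\end{enumerate}
In Item 2 the system is time-invariant when $\mu=0$.
\end{theorem}

\begin{proof}
The class grows with $L$ and $M$, and the three thresholds are continuous as $L$ or $M$ tends to infinity. We may therefore assume that both are finite.

\textbf{Item 1:} Let $0<t_1<\ln K/(L+\lambda)$. Choose a smooth $p:\R_+\to[-\lambda,L]$ with $p=L$ on $[0,t_1]$ and $\int_0^\infty(p+\lambda)\,\dd t\le\ln K$. Then $\dot x=p(t)x$ belongs to $\Sigma$. Along the solution with $x(0)=1$, the inequalities give $e^{Lt_1}\le ce^{-\mu t_1}$. This is false when $t_1$ is close to $\ln K/(L+\lambda)$.

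\textbf{An extremal family:} Let $\nu\in(-L,\lambda)$. In this step, all quantities in (\ref{const}), (\ref{eps}) and (\ref{y}) are evaluated at $\nu$. Consider the hat function
\[
B(y)=\big(a-\eps-(a+b)(1-y)_+-(m-a)(y-1)_+\big)_+ ,
\]
whose support is $[y_-,y_+]\subset(0,\infty)$, and the equation $\dot y=-ay+B(y)$. Its right-hand side equals $-\eps-m(y-1)$ on $[1,y_+]$ and $-\eps-b(1-y)$ on $[y_-,1]$. By (\ref{ends}), a solution crosses these intervals, downwards, in times $S_1$ and $T_1$. Along a positive solution, $e^{at}y(t)$ is nondecreasing, and it is constant outside the crossing. A complete crossing multiplies it by $\kappa e^{a(S_1+T_1)}=K$. Hence
\begin{equation}\label{ybound}
|y(t)|\le Ke^{-a(t-t_0)}|y(t_0)|,\qquad t\ge t_0 ,
\end{equation}
the case of negative solutions being trivial.

Let $\ell$ be the Lipschitz constant of $B$, and let $\tilde B$ be a mollification of $(B-\delta)_+$ with radius $\delta/\ell$. Then
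\[
(B-2\delta)_+\le\tilde B\le B,\qquad a-m\le\tilde B'\le a+b .
\]
By scalar comparison, (\ref{ybound}) remains true for $\dot y=-ay+\tilde B(y)$. The substitution $x=e^{-\nu t}y$ gives the smooth system
\begin{equation}\label{extremal}
\dot x=f(t,x)=-\lambda x+e^{-\nu t}\tilde B(e^{\nu t}x).
\end{equation}
It satisfies (\ref{uges}), and $\partial_xf=-\lambda+\tilde B'\in[-M,L]$. So it belongs to $\Sigma$. It is time-invariant if $\nu=0$. Finally, the curve $z(t)=e^{-\nu t}$ satisfies
\begin{equation}\label{z}
\dot z=f(t,z)+\tilde\eps z,\qquad\tilde\eps=a-\tilde B(1)\in[\eps(\nu),\eps(\nu)+2\delta].
\end{equation}

\textbf{Item 2:} Take $\nu=\mu$, and $\delta$ so small that $c\tilde\eps<1$. By (\ref{z}),
\[
\frac{\dd}{\dd t}\big(e^{\mu t}V(t,z(t))\big)\le e^{\mu t}(-z+c\tilde\eps z)=-1+c\tilde\eps<0
\]
for all $t\ge0$. This contradicts $V\ge0$.

\textbf{Item 3:} Here $a,b,m,\theta$ are again evaluated at $\mu$. Let $\Lambda=\theta\ln K$ and define $\gamma$ by $\gamma(1/a+1/b)=1/(1+\Lambda)$. Then $0<\gamma<b$, so we may take $\nu=\mu-\gamma$. By (\ref{z}), $\frac{\dd}{\dd t}(e^{\mu t}V(t,z(t)))\le c\tilde\eps e^{\gamma t}$. Since $V\ge\rho$,
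\[
e^{\gamma t}\le V(0,1)+c\tilde\eps\,\frac{e^{\gamma t}-1}{\gamma},
\]
and letting $t\to\infty$ gives $c\ge\gamma/\tilde\eps$. On the other hand,
\[
\theta(\nu)=\frac{(b-\gamma)(m+\gamma)}{(a+\gamma)(b+m)}\ge\theta\Big(1-\frac\gamma a-\frac\gamma b\Big)=\theta-\frac{\theta}{1+\Lambda},
\]
so $K^{\theta(\nu)}\ge K^\theta/e$. Applying (\ref{size}) at $\nu$, we obtain
\[
\frac{\gamma}{\eps(\nu)}\ge\frac{K^{\theta(\nu)}}{1+a/\gamma}\ge\frac{K^\theta}{e(2+a/b)(1+\Lambda)}>c .
\]
For small $\delta$ this contradicts $c\ge\gamma/\tilde\eps$.
\end{proof}

\begin{remark}
Adding coordinates that obey $\dot x_i=-\lambda x_i$ gives the same lower bounds on every $\R^n$. Item 3 shows that the exponent $\theta$ in Theorem \ref{thm:V} cannot be lowered. Since $\theta\to\infty$ as $\mu\to\lambda$, it also shows that no gradient bound uniform over $\Sigma$ is possible at the rate $\lambda$ itself.
\end{remark}

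\section{Discussions and applications}\label{sec:app}

The square of the function in Theorem \ref{thm:V} has quadratic bounds, but need not be twice differentiable at $x_*$. If we give up the explicit constants, it can be made smooth there, although $f$ is only $\mathcal C^1$ and its linearization need not be accurate uniformly in time.

\begin{theorem}\label{thm:W}
Let (\ref{sys}) belong to $\Sigma$ and let $0<\mu<\lambda$. There are a function $W\in\mathcal C^\infty(\R_+\times\X)$ and constants $c_1,c_2,c_4>0$ such that
\[
c_1\rho^2\le W\le c_2\rho^2,\qquad\Lf W\le-2\mu W,\qquad|\dd W|\le c_4\rho .
\]
If $f$ is time-invariant, so is $W$.
\end{theorem}

\begin{proof}
Fix $\mu<\mu_1<\nu<\lambda$, and let $V$ be given by Theorem \ref{thm:V} with rate $\mu_1$. Use normal coordinates $z$ on a fixed small closed ball about $x_*$, so that $\rho=|z|$. Then $f(t,z)=A(t)z+o(|z|)$ locally uniformly in $t$, where $A$ is continuous and obeys (\ref{strain}). Letting $x\to x_*$ in (\ref{uges}) shows that the transition matrix of $A$ satisfies $\|\Phi(\tau,t)\|\le Ke^{-\lambda(\tau-t)}$ for $\tau\ge t$. Hence
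\[
P_0(t)=\int_t^\infty e^{2\nu(\tau-t)}\Phi(\tau,t)^{\top}\Phi(\tau,t)\,\dd\tau
\]
is bounded, of class $\mathcal C^1$, and solves $\dot P_0+A^\top P_0+P_0A=-2\nu P_0-I$.

If $M<\infty$, then $P_0\ge I/(2(M-\nu))$ and we put $P=P_0$. Otherwise $L<\infty$, and we put $P=I+2(L+\nu)P_0$. In both cases $P$ is bounded, uniformly positive definite, and satisfies $\dot P+A^\top P+PA\le-2\nu P$. By mollification and a partition of unity, $P$ and $\dot P$ can be approximated within any positive continuous function of $t$. After decreasing $\nu$ slightly, keeping $\nu>\mu_1$, we may thus assume that $P$ is smooth. Multiply $P$ by a constant so that $Q=z^\top P(t)z\ge V^2$.

Choose a smooth function $r(t)>0$, smaller than the radius of the chart, such that
\[
\Lf Q\le-2\mu_1Q\quad\text{and}\quad|\Lf\ln\rho|\le\|A(t)\|+1\qquad\text{for }0<|z|\le r(t),
\]
and such that $-\dot r/r\ge\|A(t)\|+1$. This is possible because the first two conditions hold on a fixed ball over each compact time interval, and we may let $r$ decrease as fast as we wish. Let $\chi:\R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\delta>0$ define
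\[
\psi=\chi\big(\delta\ln(\rho/r(t))\big),\qquad W=\psi Q+(1-\psi)V^2 ,
\]
with $\psi=1$ at $x_*$. The function $W$ equals $Q$ near $\R_+\times\{x_*\}$, so it is smooth everywhere. It has quadratic bounds. Since $|\dd\psi|\le\delta\|\chi'\|_\infty/\rho$, it also satisfies $|\dd W|\le c_4\rho$. Finally,
\[
\Lf W\le-2\mu_1W+(Q-V^2)\,\Lf\psi .
\]
The choice of $r$ gives $\Lf\psi\le0$, which proves the decay estimate.

If $f$ is time-invariant, then $P$ is constant, and we take $r$ constant instead. Then $|\Lf\psi|\le\delta\|\chi'\|_\infty(\|A\|+1)$, and $Q-V^2$ is at most a constant times $W$. For small $\delta$, the last term is therefore at most $2(\mu_1-\mu)W$.
\end{proof}

The next two remarks concern the hypothesis (\ref{strain}).

\begin{remark}[A Lipschitz condition restricts the manifold]
Suppose that $M<\infty$. Then $\operatorname{div}f\ge-nM$, so $\phi(t;0,\cdot)$ multiplies volumes by at least $e^{-nMt}$. For $R\ge1$ and $t=\ln(KR)/\lambda$, it maps $B^R$ injectively into $B^1$. Consequently
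\[
\operatorname{vol}B^R\le(KR)^{nM/\lambda}\operatorname{vol}B^1 .
\]
In particular, no globally Lipschitz UGES system exists on a hyperbolic space of dimension $n\ge2$, and \cite[Theorem 4]{wu} is vacuous there. The case $M=\infty$ has no such obstruction. On every complete simply connected manifold of nonpositive curvature, the field $f=-\operatorname{grad}(\rho^2/2)$ has strain at most $-|v|^2$ by Hessian comparison, and satisfies (\ref{uges}) with $\lambda=1$.
\end{remark}

\begin{remark}[The two strain bounds cannot both be dropped]
For integers $j\ge2$, let $I_j$ be the interval of length $2^{-j}$ centred at $j$. Choose a smooth $f$ on $\R$ with $f(x)=-x$ outside these intervals, $-x\le f(x)\le-1$ inside them, and $f(j)=-1$. A solution spends a total time of at most $1/2$ in the intervals. Hence (\ref{uges}) holds with $\lambda=1$ and $K=e^{1/2}$. Suppose that $V\in\mathcal C^1(\Omega)$ satisfied $V\ge c_1\rho$, $\Lf V\le-c_3V$ and $|\dd V|\le c_4$, with $c_1,c_3>0$. Then $\partial_tV(t,j)\le-c_1c_3j+c_4$ for all $t$. For large $j$ this contradicts $V\ge0$.
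\end{remark}

We end with the application to robustness. For a locally absolutely continuous curve $x:[t_0,\infty)\to\X$, write
\begin{equation}\label{pert}
\dot x=f(t,x)+u(t),\qquad u(t)\in T_{x(t)}\X .
\end{equation}
This covers the control systems $\dot x=F(t,x,w)$ of \cite[Corollary 1]{wu}, with $f=F(\cdot,\cdot,0)$ and $|u|$ bounded by a constant times $|w|$.

\begin{corollary}
Let (\ref{sys}) belong to $\Sigma$, let $0\le\mu<\lambda$, and let $x$ satisfy (\ref{pert}).
\begin{enumerate}
\item For all $t\ge t_0$,
\[
\rho(x(t))\le K^\alpha e^{-\mu(t-t_0)}\rho(x(t_0))+K^\theta\int_{t_0}^te^{-\mu(t-s)}|u(s)|\,\dd s .
\]
Taking $\mu>0$ shows that (\ref{pert}) is ISS.
\item If $0\le k<\eps(\mu)$, there are $C>0$ and $\mu'>\mu$, independent of the curve, such that $|u|\le k\rho(x)$ almost everywhere implies $\rho(x(t))\le Ce^{-\mu'(t-t_0)}\rho(x(t_0))$.
\item If $u$ is essentially bounded, then $\limsup_{t\to\infty}\rho(x(t))\le|u|_\infty/\eps(0)$.
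\end{enumerate}
Over the class $\Sigma$, neither $\eps(\mu)$ in Item 2 nor $\eps(0)$ in Item 3 can be replaced by a larger number.
\end{corollary}

\begin{proof}
\textbf{Item 1:} While $x(t)\ne x_*$, Theorem \ref{thm:V} gives $\frac{\dd}{\dd t}V\le-\mu V+(1+\eta)K^\theta|u|$ almost everywhere. Integrate from the last visit to $x_*$, where $V=0$, or from $t_0$ if there is none. Then let $\eta\to0$.

\textbf{Item 2:} Choose $\eta$ with $\beta=1-(1+\eta)k/\eps(\mu)>0$. While $x(t)\ne x_*$, Theorem \ref{thm:U} gives
\[
\frac{\dd}{\dd t}U\le-\mu U-\beta\rho\le-(\mu+\beta/c_2)U .
\]
Integrate as before.

\textbf{Item 3:} Take $S_1,T_1,\kappa$ at $\mu=0$. For large $t$ put $s_1=t-T_1$ and $s_0=s_1-S_1$. For fixed $\tau$, the curve $s\mapsto\phi(\tau;s,x(s))$ has velocity $\phi(\tau;s,\cdot)_*u(s)$; this is the differential form of Alekseev's formula \cite{alekseev}. Using it with $\tau=t$ and with $\tau=s_0$, together with Lemma \ref{lem:flow}, we get
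\begin{align*}
\rho(x(t))&\le\rho(\phi(t;s_1,x(s_1)))+E_L(T_1)|u|_\infty,\\
\rho(\phi(s_0;s_1,x(s_1)))&\le\rho(x(s_0))+E_M(S_1)|u|_\infty .
\end{align*}
By (\ref{uges}) and (\ref{ident}), $\rho(\phi(t;s_1,x(s_1)))\le\kappa\rho(\phi(s_0;s_1,x(s_1)))$. Combining the three inequalities with (\ref{ident}) gives
\[
\rho(x(t))\le\kappa\rho(x(t-S_1-T_1))+\frac{1-\kappa}{\eps(0)}|u|_\infty .
\]
Item 1 shows that $\rho(x(t))$ is bounded, so we may take upper limits.

\textbf{Optimality:} As before, we may assume that $L$ and $M$ are finite. For the system (\ref{extremal}) with $\nu=\mu$, the curve in (\ref{z}) has $|u|=\tilde\eps\rho$ and decays exactly at rate $\mu$. With $\nu=0$, it has $\rho\equiv1$ and $|u|\equiv\tilde\eps$. In both cases $\tilde\eps$ is arbitrarily close to $\eps(\nu)$.
\end{proof}

\section{Concluding remarks}

On a complete Riemannian manifold, uniform global exponential stability together with either one-sided strain bound yields Lyapunov functions that are smooth off the equilibrium and have bounded gradient. Using the past as well as the future of a trajectory halves the exponent of the gradient bound for Lipschitz systems, and (\ref{eps}) gives the best constant for the dissipation inequality. Optimality is meant over the class $\Sigma$; a particular system or manifold may allow better constants. We have not closed the logarithmic gap between Theorem \ref{thm:V} and Item 3 of Theorem \ref{thm:opt}, and we have not treated stability that is only local or only asymptotic.

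\end{document}
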